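# Size Generalization of Surrogate Policies for Combinatorial Optimization Problems: a Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policies that feed a statistical model into a combinatorial oracle are often trained on small instances and used on much larger ones. Their known generalization bounds do not cover this use: they require a common law for training and test instances, and they deteriorate with the instance size. We classify sparse 0/1 oracles, with packing constraints and arbitrary local penalties, by whether a perturbation makes the risk depend only on the local statistics of the instance. There are exactly three cases. (i) If every variable occurs in at most two constraints and these are valuated delta-matroids, Gaussian noise of any positive level makes the exact oracle exponentially local. This covers vehicle scheduling, matchoids and flows with priced imbalance. (ii) For the remaining supermodular oracles, such as minimum cut, every small independent perturbation fails, but one random shift shared by all coordinates succeeds. (iii) For all other oracles, every small perturbation fails. In the first two cases we bound the excess risk uniformly in the size of the deployed instance. The estimation error decreases with the total number of training variables, so a single large instance can suffice.

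## 1 Introduction

### 1.1 Training on small instances, deciding on large ones

A surrogate policy answers an instance $x$ of a hard problem $\min_{y\in\mathcal Y(x)}f^0(y,x)$ in three steps. It predicts weights $\theta=\psi_w(x)\in\mathbb R^{d(x)}$, adds a random perturbation $\zeta$, and returns the solution $\hat y_x(\theta+\zeta)$ of a simpler combinatorial problem. The parameter $w$ is fitted by minimizing the average cost on training instances.

Aubin-Frankowski, De Castro, Parmentier and Rudi (2024) bound the excess risk of such policies when training and test instances have the same law. Their constants grow with $d(x)$ and with $|\mathcal Y(x)|^2$. One of the motivations they give goes further: fit $w$ on instances of moderate size, then handle a large instance with one oracle call. This paper asks when that is justified.

The difficulty is that an exact oracle is a global map, even when the model and the cost are local. On an even cycle with unit weights, an arbitrarily small change of one weight decides between the two maximum matchings, and so affects every edge. We show that the algebraic type of the constraints decides whether a perturbation removes such long-range effects, and which perturbation does.

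### 1.2 Discussion on the methodological choices

**Why compare instances through local statistics?** Transfer requires some resemblance between small and large instances. We ask only that the neighbourhood of a random variable have nearly the same law in both, in the sense of Benjamini and Schramm (2001). No geometric assumption is made.

**Why fix the noise level per coordinate?** Aubin-Frankowski et al. give each coordinate variance $\lambda^2/d$. That is too little for transfer. With $d$ unconstrained variables of common weight $\pm d^{-1/4}$, the output is nearly all ones or nearly all zeros, although the two instances become indistinguishable. We use variance $\lambda^2$, as do Berthet et al. (2020).

**Why not use the fan-crossing probability?** On a large instance, the perturbation typically crosses many walls of the normal fan. We control instead how far the solution changes when one wall is crossed.

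**What is left out?** We treat bounded-degree networks whose hard constraints are down-closed. The policy is deployed with its perturbation and compared with the best perturbed policy. The perturbation bias and the optimization error are not studied here.

### 1.3 Related works

**Generalization across sizes.** Schiffer et al. (2026) survey policies with combinatorial layers and their guarantees. Yehudai et al. (2021) relate size generalization of graph neural networks to local patterns. Le and Weber (2026) transfer optimal *values* between graphs with close global energy statistics. We need the behaviour of the optimal *solution* under a different, nonlinear cost, from local statistics alone. London, Huang and Getoor (2016) showed that stable predictors can be learned from one large example. We use their principle and prove the required stability for exact oracles.

**Locality of random optimization problems.** Correlation decay for maximum weight matchings has been studied on sparse random graphs and trees (Gamarnik, Nowicki and Swirszcz, 2006; Kang and Liu, 2026) and on tori (Krishnan and Ray, 2024). Lam and Sen (2025) treat exponential weights on tree-like or subcubic graphs. For general decision networks, Gamarnik, Goldberg and Weber (2014) need the noise to dominate the interactions. Our estimates allow arbitrary means and arbitrarily weak noise.

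A disagreement path between two matchings has only two ends. This fact underlies, for instance, the vertex sensitivity bound of Yoshida and Zhang (2025), and Lemma 4 extends it to settings where the disagreement need not be a path. Section 3.3 rests on the known link between proximal problems and parametric submodular minimization (Chambolle and Darbon, 2009; Bach, 2013). Liu et al. (2024) use regularization and a random threshold to obtain stable cuts.

**Constraint languages.** Delta-matroids and submodularity also appear in complexity classifications (Feder, 2001; Cohen et al., 2006), and our gadgets are in that tradition. We use the valuated delta-matroids of Cheung et al. (2025). Lemma A.1 is a valuated form of the composition theorem of Bouchet and Cunningham (1995). Our lower bounds use two classical ideas: the energy comparison of Imry and Ma (1975), and the local indistinguishability of a high-girth graph from its bipartite double cover.

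### 1.4 Contributions

Theorem 1 gives the following classification, and Theorem 2 derives learning guarantees from it.

| Type | Typical oracles | Perturbation that gives transfer |
|---|---|---|
| I | path partitions, $b$-matchings, matchoids, flows with priced imbalance | independent Gaussian noise |
| II | minimum cut | a shared shift; small independent noise fails |
| III | stable set, set packing, maximum cut | no small perturbation |

### 1.5 Outline and notation

Section 2 presents the model and the theorems, and Section 3 proves them. Two technical lemmas are in Appendix A. The letter $C$ denotes constants that may change from line to line. They never depend on the instance, its size, the radius $r$, or the parameter dimension $d_{\mathcal W}$.

## 2 The sparse surrogate policy model and its guarantees

### 2.1 Oracles and their types

A *language* $\Gamma$ is a finite set of functions $g:\{0,1\}^m\to\mathbb R\cup\{-\infty\}$ with arities $1\le m\le\Delta$. Fix an integer $q\ge2$. A *network* has $d$ Boolean variables and a set of constraints. Constraint $u$ applies some $g_u\in\Gamma$ to a list $\partial u$ of distinct variables, and each variable occurs in at most $q$ constraints. The oracle is

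$$\hat y(\theta)\in\operatorname*{argmax}_{y\in\{0,1\}^d}\ \langle\theta,y\rangle+G(y),\qquad G(y)=\sum_u g_u(y_{\partial u}).\tag{2.1}$$

When all values lie in $\{0,-\infty\}$, this is a linear oracle over a packing polytope. Other values represent fixed penalties.

**Assumption (Net).** For each $g\in\Gamma$, the domain $\{g>-\infty\}$ is down-closed and contains the unit vectors. At least one $g\in\Gamma$ is not an affine function on the whole cube.

The last condition only excludes separable oracles. Let $A$ bound the oscillation of each $g$ on its domain.

**Definition.** A function $g\not\equiv-\infty$ is a *valuated delta-matroid* if, whenever $g+\langle a,\cdot\rangle$ has exactly two maximizers, they differ in at most two coordinates. It is *supermodular* if $g(y\vee y')+g(y\wedge y')\ge g(y)+g(y')$ for all $y,y'$. The pair $(\Gamma,q)$ has

- **type I** if $q=2$ and every $g\in\Gamma$ is a valuated delta-matroid;
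- **type II** if it does not have type I and every $g\in\Gamma$ is supermodular;
- **type III** otherwise.

**Example 1 (Packing oracles).** A $\{0,-\infty\}$-valued function with down-closed domain is a valuated delta-matroid exactly when its domain is a matroid. Indeed, the edges of a matroid polytope are parallel to some $e_i$ or $e_i-e_j$. Conversely, a down-closed polytope has no edge parallel to $e_i+e_j$. If its edges change at most two coordinates, then a feasible subset of any set $S$ that is not of maximum size can be enlarged within $S$, which characterizes matroids. So a packing oracle has type I if $q=2$ and all its constraints are matroids, and type III otherwise.

**Example 2 (Stochastic vehicle scheduling).** Eliminate the depot arcs from the flow formulation. The variables are then the connections between tasks, and each task has at most one successor and at most one predecessor. With a bounded number of candidate connections per task, this oracle has type I.

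**Example 3 (Flows and cuts).** Flows with priced imbalance have $q=2$ and $g(y)=-\chi(\sum_j\pm y_j)$, where $\chi$ is finite and convex. Suppose two maximizers differ in at least three coordinates. Exchanging two of these with opposite contributions, or one of them if there is no such pair, gives a third maximizer. So these oracles have type I. For $q\ge3$, the function $-|y_1-y_2|$ gives type II and $|y_1-y_2|$ gives type III.

### 2.2 Local models and risks

An instance $x$ is a network with a feature on each variable. Features lie in a compact metric space of diameter at most one. Two variables are adjacent if they share a constraint. The ball $B_r(i)$ records the variables within distance $r$ of $i$, their features, and the constraints containing them, with their functions and the positions of these variables.

The distance between two balls is the minimum, over root-preserving isomorphisms of their networks, of the largest distance between corresponding features. It is $1$ if there is no isomorphism. For laws $P,Q$ on instances of any sizes, let $D_r(P,Q)$ be the Wasserstein-1 distance between the two laws of $B_r(i)$, where $i$ is a uniform variable of the random instance.

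**Assumption (Loc).** The parameter set $\mathcal W$ lies in the unit ball of $\mathbb R^{d_{\mathcal W}}$. For some $k,b,L$ and isomorphism-invariant functions $\psi$ and $f$,

$$\psi_w(x)_i=\psi(w,B_k(i))\in[-b,b],\qquad f^0(y,x)=\frac1{d(x)}\sum_i f\big(B_k(i),y|_{B_k(i)}\big),$$

with $f\in[0,1]$. The function $\psi$ is $L$-Lipschitz in $w$. Both $\psi$ and $f$ are $L$-Lipschitz in the features, for the maximum distance.

This allows generalized linear models and message-passing networks. The dependence of $f$ on $y$ is arbitrary. Features may include noise that the cost sees and the model does not, as in contextual stochastic optimization. In Example 2, one may take bounded delays propagated through a bounded number of predecessors. A cost uniformly within $\epsilon$ of a local one adds $2\epsilon$ to the upper bounds below.

The risks are

$$\mathcal R^x(w)=\mathbb E_\zeta\, f^0\big(\hat y_x(\psi_w(x)+\zeta),x\big),\qquad \mathcal R^P(w)=\mathbb E_{X\sim P}\,\mathcal R^X(w).$$

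The *isotropic* perturbation is $\zeta=\lambda Z$ with $Z\sim\mathcal N(0,\mathrm{Id}_d)$. The *shared* perturbation is $\zeta=\lambda U\mathbf 1$ with $U$ uniform on $[-1,1]$; it randomizes only the intercept of the model.

### 2.3 Guarantees

A *scheme* assigns a law of $\zeta$ to every instance. It *transfers at rate* $\omega$ if

$$\sup_{w\in\mathcal W}\big|\mathcal R^P(w)-\mathcal R^Q(w)\big|\le C\big(D_{r+2k}(P,Q)+\omega(r)\big)\quad\text{for all }P,Q\text{ and }r\ge2.\tag{2.2}$$

A class of schemes *fails* if there are $c>0$, a model with a single parameter value, and a cost, satisfying (Loc), with the following property. For each scheme in the class, there are instances $x_n,x'_n$ of sizes tending to infinity such that

$$D_r(x_n,x_n')\to0\ \text{ for every }r,\qquad\text{while}\qquad|\mathcal R^{x_n}-\mathcal R^{x'_n}|\ge c.\tag{2.3}$$

**Theorem 1 (Trichotomy).** *Assume (Net). There is $\lambda_0>0$, depending only on $(\Gamma,q)$, such that the following holds.*

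1. *In type I, for every $\lambda>0$ and every model and cost satisfying (Loc), the isotropic perturbation transfers at rate $\omega(r)=e^{-\beta r}$ for some $\beta>0$.*
2. *In type II, for every $\lambda>0$ and every such model and cost, the shared perturbation transfers at rate $\omega(r)=\sqrt{\log r/r}$. The class of schemes with independent coordinates, $\mathbb E\zeta_i^2\le\lambda_0^2$, and law depending only on the network, fails.*
3. *In type III, the class of all schemes with $\mathbb E\|\zeta\|_1\le\lambda_0\,d(x)$ fails.*

*The constants $C,\beta$ depend only on $\Gamma,q,k,b,L,\lambda$.*

In part 3 the perturbation may depend on the entire instance. By compactness, (2.3) yields a sequence of growing instances whose local statistics converge while the risk oscillates. For packing oracles the smallness of $\lambda_0$ is no restriction, since the model can be rescaled.

**Theorem 2 (Size-free excess risk).** *Assume (Net) and (Loc). Use the isotropic perturbation in type I and the shared one in type II. Let $Q$ be any deployment law, and let $r,N\ge2$ and $\delta\in(0,1)$.*

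*(a) Let $X$ be the disjoint union of one or more training instances, with fixed networks, independent features, and $N$ variables in total. Let $P$ be its law, and let $\hat w$ minimize $\mathcal R^X$ up to $\epsilon_{\rm opt}$. With probability at least $1-\delta$,*

$$\mathcal R^Q(\hat w)-\inf_{\mathcal W}\mathcal R^Q\le C\left(\sqrt{\frac{d_{\mathcal W}\log N+\log(1/\delta)}{N}}+D_{r+2k}(P,Q)+\omega(r)\right)+\epsilon_{\rm opt}.$$

*(b) Draw instead $N$ independent balls of radius $r+2k$ under $Q$. Let $\hat w$ minimize their average patch loss (3.4) up to $\epsilon_{\rm opt}$. The same bound holds without the term $D_{r+2k}$.*

**Training size guidance.** In type I, take $r$ of order $\log(1/\epsilon)$ in part (b). Then $\widetilde O(d_{\mathcal W}/\epsilon^2)$ subproblems, each with $\epsilon^{-O(1)}$ variables, give excess risk $\epsilon+\epsilon_{\rm opt}$ on arbitrarily large instances. As $\lambda\to0$, the proofs give $C,\beta^{-1}\le\exp(O(\lambda^{-2}))$ in type I and $C=O(1/\lambda)$ in type II. We do not claim that these constants, or the rate in type II, are optimal.

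## 3 Main results

### 3.1 The locality and stability property

**Property (LS).** For each $r\ge2$ there is a rule $\tilde y_i(\theta)\in\{0,1\}$ that reads only the network in $B_r(i)$ and the restrictions of $\theta$ and $\zeta$ to that ball. For all networks and all $\theta,\theta'\in[-b,b]^d$,

$$\mathbb E\|\hat y(\theta+\zeta)-\tilde y(\theta)\|_1\le C\,\omega(r)\,d,\tag{3.1}$$

$$\mathbb P\big(\tilde y_i(\theta)\ne\tilde y_i(\theta')\big)\le C\|\theta-\theta'\|_\infty,\tag{3.2}$$

$$\mathbb E\|\hat y(\theta+\zeta)-\hat y(\theta'+\zeta)\|_1\le C\|\theta-\theta'\|_1.\tag{3.3}$$

**Proposition 3.** *For either perturbation, (LS) and (Loc) imply (2.2) and the conclusions of Theorem 2.*

*Proof.* Define the patch loss

$$\ell_r\big(w,B_{r+2k}(i)\big)=\mathbb E_\zeta\, f\big(B_k(i),\tilde y(\psi_w(x))|_{B_k(i)}\big).\tag{3.4}$$

The right side depends only on the indicated ball, since the law of $\zeta$ on a ball does not depend on the rest of the instance. Each variable lies in at most $C$ balls of radius $k$, so (3.1) gives

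$$\Big|\mathcal R^x(w)-\frac1d\sum_i\ell_r\big(w,B_{r+2k}(i)\big)\Big|\le C\omega(r).\tag{3.5}$$

By (3.2) and (Loc), $\ell_r$ is $C$-Lipschitz in $w$ and in the ball; for non-isomorphic balls, use $\ell_r\in[0,1]$. Integrating against a coupling of the two laws of balls proves (2.2).

For Theorem 2(a), changing one feature changes at most $C$ predicted weights and at most $C$ local cost functions. By (3.3), it changes $\mathcal R^X(w)$ by at most $C/N$. Also by (3.3), $\mathcal R^X$ is $C$-Lipschitz in $w$. Apply McDiarmid's inequality on an $N^{-1/2}$-net of $\mathcal W$ with at most $(3\sqrt N)^{d_{\mathcal W}}$ points. This bounds $\sup_w|\mathcal R^X-\mathcal R^P|$ by the stated square-root term. The excess risk is at most $2\sup_w|\mathcal R^X-\mathcal R^Q|+\epsilon_{\rm opt}$, so (2.2) concludes.

For (b), apply Hoeffding's inequality to $\ell_r$ on the same net, and use (3.5). ∎

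### 3.2 Isotropic perturbation in type I

In this subsection, constants depend only on $\Delta,A,b,\lambda$. *Deleting* a variable means fixing it to zero. By Lemma A.1, deletion preserves the delta-matroid property. It also preserves the conditions on arity, oscillation and domain, so all estimates remain valid after deletions.

Write $\eta=\theta+\lambda Z$ and fix a variable $i$. For $a\in\{0,1\}$, set

$$W^a=\max\Big\{G(y)+\sum_{j\ne i}\eta_jy_j:\ y_i=a\Big\}.$$

Both values are finite, and the maximizers $y^0,y^1$ are almost surely unique. Define

$$T=W^0-W^1,\qquad J=\{j:y^0_j\ne y^1_j\}.$$

Neither depends on $\eta_i$, and $\hat y_i(\eta)=\mathbb 1\{\eta_i>T\}$ almost surely. Thus $J$ is the set of coordinates that flip when $\eta_i$ crosses $T$.

If $i$ is in no constraint, then $J=\{i\}$ and $T=0$. Otherwise, fix a constraint $o$ containing $i$. Two constraints are adjacent if they share a variable. This graph has degree at most $\Delta$. We work in the component of $o$ and write $|u|$ for the distance from $o$ to $u$.

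Call $u$ *touched* if $\partial u\cap J\ne\emptyset$, and an *end* if $|\partial u\cap J|=1$. We show that there are at most two ends, while a touched constraint is typically an end with probability bounded below.

**Lemma 4 (Two ends).** *Almost surely, the touched constraints form a connected set, and at most two of them are ends.*

*Proof.* Suppose $J$ has a connected component not containing $i$. Exchanging $y^0$ and $y^1$ on that component preserves the sum of their objective values, which contradicts uniqueness. So $J$ is connected, and so is the set of touched constraints.

If two ends share their variable of $J$, that variable has no neighbour in $J$. Then $J$ is a singleton and only two constraints are touched. We may therefore assume that distinct ends have distinct variables in $J$.

Replace $\eta_i$ by $T$, so that $y^0,y^1$ are the only maximizers of the full objective. Fix the variables outside $J$ to their common values. Each end becomes an affine function of one variable. The objective on $\{0,1\}^J$ is thus an affine function plus the touched constraints that are not ends.

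Let $J_1\subseteq J$ be the set of variables occurring in at most one of these remaining constraints. It contains the variable of every end. Maximizing over $J\setminus J_1$ amounts to taking a direct sum and gluing pairs of coordinates. By Lemma A.1, the result is a valuated delta-matroid on $J_1$. Its only maximizers are the restrictions of $y^0$ and $y^1$, which differ everywhere. Hence $|J_1|\le2$. ∎

Let $\partial^+u$ be the set of variables outside $\partial u$ that are adjacent to a variable of $\partial u$. It has at most $\Delta^2$ elements. For a constant $M>0$, fixed in Lemma A.2, call $u$ *good* if $|u|\ge3$ and $\eta_j\le M$ for all $j\in\partial^+u$. Otherwise call it *bad*. Goodness of $u$ does not depend on the weights in $\partial u$, and it implies $i\notin\partial u\cup\partial^+u$.

**Lemma 5 (Touched constraints are often ends).** *There is a constant $K$ such that, conditionally on any weights outside $\partial u$ for which $u$ is good,*

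$$\mathbb P(u\text{ is touched})\le K\,\mathbb P(u\text{ is an end}).$$

*Proof.* For $S\subseteq\partial u$, let $F^a(S)$ be the maximum of $G(y)+\sum_{j\notin\partial u\cup\{i\}}\eta_jy_j$ subject to $y_i=a$ and $y_{\partial u}=\mathbf 1_S$. Then $y^a_{\partial u}$ is the indicator of the set maximizing $F^a(S)+\sum_{j\in S}\eta_j$.

Let $\mathcal S$ be the down-closed family of sets $S\subseteq\partial u$ whose indicator, extended by zero, is feasible. Outside $\mathcal S$, both functions equal $-\infty$. On $\mathcal S$ they are finite, and

$$|F^a(S)-F^a(S')|\le H:=\Delta^2(M+4A).\tag{3.6}$$

To see this, take an optimizer for $S$, set the variables of $\partial^+u$ to zero, and replace $S$ by $S'$. A constraint meeting $\partial u$ now sees the restriction of $\mathbf 1_{S'}$. Every other constraint sees a vector no larger than before. So the new point is feasible. It loses at most $\Delta^2M$ in weight, and at most $A$ in each of at most $4\Delta^2$ constraints. Finiteness follows by starting from $S=\emptyset$.

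Put $\bar F=F^0-F^1$ on $\mathcal S$, and

$$\kappa=\max\big\{|\bar F(S\cup\{j\})-\bar F(S)|:\ j\notin S,\ S\cup\{j\}\in\mathcal S\big\}.$$

Two members of $\mathcal S$ are joined through their intersection in at most $\Delta$ steps. So the oscillation of $\bar F$ is at most $\Delta\kappa$.

*Upper bound.* Fix $j\in\partial u$ and all other weights. Then $y^a_j=\mathbb 1\{\eta_j>t^a\}$, where $t^a$ is a maximum over the sets avoiding $j$ minus a maximum over the sets containing $j$. Passing from $a=1$ to $a=0$ changes each maximum by an amount in $[\min\bar F,\max\bar F]$. Hence $|t^0-t^1|\le\Delta\kappa$. The density of $\eta_j$ is at most $1/\lambda$, so

$$\mathbb P(u\text{ is touched})\le\Delta^2\kappa/\lambda.$$

*Lower bound.* Let $(S,j)$ attain $\kappa$. Suppose the weights exceed $H$ on $S$ and are below $-H$ on $\partial u\setminus(S\cup\{j\})$. By (3.6), any $R\in\mathcal S$ other than $S$ and $S\cup\{j\}$ is strictly worse than $S\cup(R\cap\{j\})$, for both values of $a$. Therefore $y^0$ and $y^1$ agree on $\partial u\setminus\{j\}$, and

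$$y^a_j=\mathbb 1\{\eta_j>F^a(S)-F^a(S\cup\{j\})\}.$$

These two thresholds lie in $[-H,H]$ and differ by $\kappa$. When $\eta_j$ falls between them, $u$ is an end.

Let $p_0\in(0,1)$ be a lower bound, uniform over means in $[-b,b]$, for the two Gaussian tail probabilities and for the density on $[-H,H]$. Then $\mathbb P(u\text{ is an end})\ge p_0^\Delta\kappa$. Take $K=\Delta^2/(\lambda p_0^\Delta)$. ∎

**Proposition 6 (Size of a jump).** *There are $\beta,C>0$ such that*

$$\mathbb E\sum_{j\in J}e^{2\beta\,\mathrm{dist}(i,j)}\le C.\tag{3.7}$$

*Proof.* Let $\nu(u)$ be the least number of good constraints on a path from $o$ to $u$, endpoints included. Let

$$\Xi=\max_{\mathcal C}\big(\#\{\text{bad elements of }\mathcal C\}-\#\{\text{good elements of }\mathcal C\}\big),$$

where $\mathcal C$ ranges over connected sets of constraints containing $o$. Since $o$ is bad, $\nu(o)=0$ and $\Xi\ge1$. By Lemma A.2, $\mathbb Ee^\Xi\le C$.

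The number $m=4\Delta^3$ bounds the size of a ball of radius three in the constraint graph. Set

$$\alpha=\min\Big\{\frac1{3m},\frac1{4eK}\Big\},\qquad\pi_u=e^{\alpha(\nu(u)+\Xi)},\qquad\pi^*=\max_{u\text{ touched}}\pi_u,\qquad\Sigma=\sum_{u\text{ good and touched}}\pi_u.$$

These variables are bounded, because the network is finite.

*Good constraints.* Changing the weights in $\partial u$ affects goodness only within distance two of $u$. So it changes $\nu(u)+\Xi$ by at most $3m$. The minimum $\underline\pi_u$ of $\pi_u$ over these weights thus satisfies $\underline\pi_u\le\pi_u\le e\underline\pi_u$, and it depends only on the weights outside $\partial u$. Multiply Lemma 5 by $\underline\pi_u$, take expectations, and sum over $u$. With Lemma 4, this gives

$$\mathbb E\Sigma\le eK\,\mathbb E\sum_{u\text{ end}}\pi_u\le2eK\,\mathbb E\pi^*.\tag{3.8}$$

Follow a path of touched constraints from $o$ to a touched constraint where $\nu$ takes its largest value $\nu^*$. Along this path, $\nu$ increases by at most one per step, and only on entering a good constraint. So each value $1,\dots,\nu^*$ is taken at a good touched constraint, and

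$$\Sigma\ge e^{\alpha\Xi}\sum_{s=1}^{\nu^*}e^{\alpha s}\ge\frac{\pi^*-e^{\alpha\Xi}}\alpha.$$

Inserting this in (3.8) gives $\mathbb E\Sigma\le2eK\,\mathbb Ee^{\Xi}+\frac12\mathbb E\Sigma$. Hence $\mathbb E\Sigma\le C$.

*Bad constraints.* Suppose $u$ is good or $u=o$. Let $\mathcal C_u$ consist of $u$ and all constraints reachable from $u$ by a path whose other elements are bad. Add to $\mathcal C_u$ a path attaining $\nu(u)$. The resulting set is connected, contains $o$, and has $\nu(u)$ good elements. Its size $s$ is therefore at most $2\nu(u)+\Xi$, and its elements are within distance $s$ of $o$. Thus

$$\sum_{v\in\mathcal C_u}e^{\alpha|v|/4}\le se^{\alpha s/4}\le\frac4\alpha e^{\alpha s/2}\le\frac4\alpha\pi_u.$$

By connectedness, every touched constraint lies in $\mathcal C_o$ or in $\mathcal C_u$ for some good touched $u$. Consequently,

$$\mathbb E\sum_{v\text{ touched}}e^{\alpha|v|/4}\le\frac4\alpha\,\mathbb E(\pi_o+\Sigma)\le C.$$

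Every $j\in J$ lies in some touched $\partial v$, and then $\mathrm{dist}(i,j)\le|v|+1$. Take $\beta=\alpha/8$. ∎

**Theorem 7.** *In type I, (LS) holds for the isotropic perturbation with $\omega(r)=e^{-\beta r}$. The rule $\tilde y_i$ is the $i$th coordinate of the perturbed oracle after deleting all variables outside $B_r(i)$.*

*Proof.* *Locality.* For $j\ne i$, let $T^{-j}$ be the threshold after deleting $j$. Fix all weights except $\eta_j$. Then $W^a$ equals its value after deletion plus $(\eta_j-t^a)^+$, for some $t^a\in[-2A,+\infty]$. The lower bound holds because setting $y_j$ to zero preserves feasibility and lowers $G$ by at most $2A$.

Let $I$ be the interval between $t^0$ and $t^1$. Almost surely, $j\in J$ exactly when $\eta_j\in I$, and

$$|T-T^{-j}|=\int_I\mathbb 1\{\eta_j>t\}\,dt.$$

For $t\ge-2A$, the Gaussian tail $\mathbb P(\eta_j>t)$ is at most $C$ times the density at $t$. Hence

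$$\mathbb E|T-T^{-j}|\le C\,\mathbb P(j\in J).\tag{3.9}$$

There are at most $(2\Delta)^{r+1}$ variables at distance $r+1$ from $i$. We delete them one at a time. Suppose $s$ of them remain. Deletions do not decrease distances, so (3.7) and (3.9), applied to the current network, bound the sum of their quantities $\mathbb E|T-T^{-j}|$ by $Ce^{-2\beta r}$. Delete the one with the smallest such quantity, which is at most $Ce^{-2\beta r}/s$. This choice is deterministic.

At the end, the ball is separated from the other variables, so the threshold equals the threshold $\tilde T$ of the rule $\tilde y_i$. Summing the harmonic series gives

$$\mathbb E|T-\tilde T|\le C(r+1)e^{-2\beta r}\le Ce^{-\beta r}.$$

Since $\eta_i$ is independent of $(T,\tilde T)$ and has bounded density, $\mathbb P(\hat y_i\ne\tilde y_i)\le Ce^{-\beta r}$. This proves (3.1).

*Stability.* The function $T$ is continuous and piecewise affine in the weights. Wherever $y^0,y^1$ are unique, $\partial T/\partial\eta_j=y^0_j-y^1_j$ for $j\ne i$. Integrating along the segment from $\theta$ to $\theta'$, and using Fubini's theorem and $\mathbb E|J|\le C$, gives $\mathbb E|T-T'|\le C\|\theta-\theta'\|_\infty$. The two outputs at $i$ differ only if $\lambda Z_i$ lies between $T-\theta_i$ and $T'-\theta'_i$. Applied to the restricted network, this proves (3.2).

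Finally, change only $\theta_i$, by an amount $\epsilon$. Given the other weights, the solution changes with probability at most $|\epsilon|/\lambda$, and it then changes exactly on $J$. The expected Hamming distance is at most $C|\epsilon|$. Changing the coordinates one by one proves (3.3). ∎

### 3.3 Shared perturbation in type II

**Theorem 8.** *If all functions of $\Gamma$ are supermodular, (LS) holds for the shared perturbation with $\omega(r)=\sqrt{\log r/r}$.*

*Proof.* Each domain is closed under $\vee$ and contains the unit vectors, so all functions are finite. Let $\Phi_u$ be the Lovász extension of the submodular function $g_u(0)-g_u$. It is convex, Lipschitz and submodular on $\mathbb R^{\partial u}$, and it has constant slope in the direction $\mathbf 1$. Put $\Phi=\sum_u\Phi_u$ and

$$t(\theta)=\operatorname*{argmin}_{t\in\mathbb R^d}\ \tfrac12\|t-\theta\|_2^2+\Phi(t).$$

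We use the following level-set theorem (Chambolle and Darbon, 2009; Bach, 2013, Chapter 8). For every $s\in\mathbb R$, the support of any maximizer of $\langle\theta+s\mathbf 1,y\rangle+G(y)$ contains $\{i:t_i(\theta)+s>0\}$ and is contained in $\{i:t_i(\theta)+s\ge0\}$. Thus, almost surely,

$$\hat y_i(\theta+\lambda U\mathbf 1)=\mathbb 1\{t_i(\theta)+\lambda U>0\}.\tag{3.10}$$

Changing $t_i$ by $h$ changes this indicator with probability at most $|h|/(2\lambda)$. It remains to control $t$.

Let $\Phi^\epsilon$ be the convolution of $\Phi$ with $\mathcal N(0,\epsilon^2\mathrm{Id})$. Each $\Phi_u$ has at most $\Delta$ variables, and each variable occurs at most $q$ times. Hence $|\Phi^\epsilon-\Phi|\le C\epsilon d$ and $\|\nabla\Phi^\epsilon\|_\infty\le C$. By submodularity and the constant slope, the Hessian $\Lambda$ of $\Phi^\epsilon$ has nonpositive off-diagonal entries and zero row sums. Its diagonal entries are at most $C_0/\epsilon$ for a constant $C_0>0$.

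Take $\epsilon\le C_0$ and $\tau=\epsilon/(2C_0)$. Then

$$\Pi=(1-\tau)\mathrm{Id}-\tau\Lambda$$

is symmetric and nonnegative, with row sums $1-\tau$.

Define $t^\epsilon(\theta)$ by replacing $\Phi$ with $\Phi^\epsilon$, so that $t^\epsilon+\nabla\Phi^\epsilon(t^\epsilon)=\theta$. Strong convexity gives $\|t^\epsilon-t\|_2^2\le C\epsilon d$, and hence

$$\|t^\epsilon-t\|_1\le C\sqrt\epsilon\,d.\tag{3.11}$$

The Jacobian of $t^\epsilon$ is $(\mathrm{Id}+\Lambda)^{-1}=\tau\sum_{n\ge0}\Pi^n$, which is doubly stochastic. So $t^\epsilon$ is nonexpansive in $\ell_1$. Letting $\epsilon\to0$, so is $t$. With (3.10), this proves (3.3).

For the local rule, start from $t^{(0)}=\theta$ and iterate

$$t^{(n+1)}=(1-\tau)t^{(n)}-\tau\nabla\Phi^\epsilon(t^{(n)})+\tau\theta.$$

The coordinate $t^{(r)}_i$ depends only on the network and on $\theta$ in $B_r(i)$. The update has Jacobian $\Pi$, so it contracts $\ell_\infty$ distances by the factor $1-\tau$. By induction, $t^{(r)}$ is nonexpansive in $\theta$ for $\ell_\infty$, and

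$$\|t^{(r)}-t^\epsilon\|_\infty\le C(1-\tau)^r.$$

Set $\tilde y_i=\mathbb 1\{t_i^{(r)}+\lambda U>0\}$. Then (3.2) holds. Choosing $\epsilon=C_0\log r/r$ gives $(1-\tau)^r\le r^{-1/2}$, and (3.11) yields (3.1). ∎

Proposition 3 and Theorems 7 and 8 prove Theorem 2 and the positive statements of Theorem 1.

### 3.4 Failure of transfer

We now prove the negative statements. Ties in the oracle may be broken arbitrarily.

**Gadgets.** A *switch* is a function $g+\langle a,\cdot\rangle$, with $g\in\Gamma$, that has exactly two maximizers. Its *active* coordinates are those where the maximizers differ. A *link* is a switch with exactly two active coordinates.

In type II, some $g$ is supermodular and not affine. So it has a two-dimensional face on which $g(00)+g(11)>g(01)+g(10)$. A suitable linear term makes $00$ and $11$ the only maximizers on that face, and large coefficients fix the other coordinates. This gives a link whose active coordinates are equal.

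In type III, some $g$ is not supermodular. It has a face on which $g(01)+g(10)>g(00)+g(11)$. For finite $g$, this is the usual second-difference criterion. Otherwise, take two elements of a minimal infeasible set, fix its other elements to one, and fix the remaining coordinates to zero. As before, we obtain a link, now with opposite active coordinates.

A *fork* has three *ports*. If $q\ge3$, it is a single variable that serves as all three ports. If $q=2$, some $g$ is not a valuated delta-matroid, so there is a switch with at least three active coordinates. We take this switch and designate three of them as ports.

The *spin* of a fork is the value of its first port. At a maximizer, each port is a fixed copy or negation of the spin. In type II all ports equal the spin, because the maximizers of a supermodular function are closed under $\vee$ and $\wedge$.

**The instances.** Let $\mathcal G$ be a cubic graph on $n$ vertices. Put a fork at each vertex, and assign its ports to the three incident edges. For each edge, join the two ports as follows.

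- In type II, use one link. Simultaneous maximization then forces equal spins.
- In type III, use one link or a chain of two, choosing the parity that forces opposite spins.

All other coordinates are fresh variables. Each variable occurs in at most $q$ constraints, and $d\le c_0n$ with $c_0=4\Delta$.

Let $\theta$ be the sum of the linear terms of the switches. It is bounded independently of $n$, and $V(y)=\langle\theta,y\rangle+G(y)$ is the sum of the switches. Let $V^\star$ be the sum of their maxima. A *defect* of $y$ is a switch that is not maximized. For a constant $\gamma>0$,

$$V(y)\le V^\star-\gamma\cdot\#\{\text{defects of }y\}.\tag{3.12}$$

The feature of a variable is its weight, together with a bit that marks first ports. The model returns the weight.

**Type III.** There are cubic graphs of arbitrarily large girth whose independent sets have at most $6n/13$ vertices (Bollobás, 1981). Build $x$ on such a graph. Build $x'$ on its bipartite double cover, lifting the ports and links. For fixed $r$ and large enough girth, each ball of $x$ is isomorphic to its two lifts. Thus $D_r(x,x')=0$.

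On $x'$ there is a solution without defects, of value $2V^\star$, on $2d$ variables. On $x$, take any solution and remove one vertex of $\mathcal G$ per defect: the vertex of the fork, or an endpoint of the edge of the link. The spins properly two-colour the remaining vertices, so at most $12n/13$ remain. By (3.12), every solution on $x$ satisfies

$$\frac{V(y)}d\le\frac{V^\star}d-\frac{\gamma}{13c_0}.$$

For any $\zeta$, the perturbed optimizer has unperturbed value within $\|\zeta\|_1$ of the optimum. Its expected value per variable on $x'$ is therefore at least $V^\star/d-\lambda_0$.

Take $\lambda_0=\gamma/(26c_0)$, and let $f^0=\frac12-V/(c_1d)$ on feasible solutions of an instance with $d$ variables. Share each $g_u$ equally among its variables, and replace infinite terms by zero on infeasible labelings. For a large enough constant $c_1$, this cost satisfies (Loc) with $k=1$. The two risks differ by at least $\lambda_0/c_1$, which proves part 3.

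**Type II.** There are $h>0$ and arbitrarily large cubic graphs in which every vertex set $S$ has at least $h\min(|S|,n-|S|)$ outgoing edges (Bollobás, 1988). Build the network on such a graph, and let $\mu(y)$ be the mean spin. There are solutions without defects that have $\mu=0$ and $\mu=1$.

If $1/4<\mu(y)<3/4$, at least $hn/4$ edges join different spins. Each has a defect on its link or on one of its forks, and a defect accounts for at most three edges. So

$$V(y)\le V^\star-c_2n,\qquad c_2=\gamma h/12.\tag{3.13}$$

Let $x^s$ be the instance obtained by adding $s$ to the weight of every first port. Its perturbed objective is $V(y)+sn\mu(y)+\langle\zeta,y\rangle$, and the law of $\zeta$ does not depend on $s$. Let $\Psi(s)$ be the maximum of this objective over $\{\mu\ge3/4\}$ minus its maximum over $\{\mu\le1/4\}$. Then

$$|\Psi(0)|\le\|\zeta\|_1,\qquad\Psi(s')-\Psi(s)\ge(s'-s)n/2\quad\text{for }s'\ge s.$$

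Since $\mathbb E\|\zeta\|_1\le c_0\lambda_0n$ and $\mathbb E\Psi$ is continuous, there is $s^\star$ with $\mathbb E\Psi(s^\star)=0$ and $|s^\star|\le2c_0\lambda_0$.

Set $s^\pm=s^\star\pm n^{-1/4}$, so that $\pm\mathbb E\Psi(s^\pm)\ge n^{3/4}/2$. The function $\Psi(s)$ is 1-Lipschitz in each coordinate of $\zeta$. By independence and the Efron–Stein inequality, its variance is at most $c_0\lambda_0^2n$. Chebyshev's inequality gives

$$\mathbb P\big(\Psi(s^+)>0>\Psi(s^-)\big)\to1.\tag{3.14}$$

Choose $\lambda_0=\min(c_2,1)/(100c_0)$. For large $n$, we have $|s^\pm|\le\min(c_2,1)/2$. By Markov's inequality, $\|\zeta\|_1<c_2n/2$ with probability at least $0.98$. On this event, the perturbed optimizer on either instance satisfies

$$V(\hat y)\ge V^\star-|s^\pm|n-\|\zeta\|_1>V^\star-c_2n.$$

By (3.13), its mean spin lies outside $(1/4,3/4)$. With (3.14), for large $n$ it is at least $3/4$ on $x^{s^+}$ and at most $1/4$ on $x^{s^-}$, with probability at least $0.9$. The expected mean spins thus differ by at least $1/3$.

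The cost $f^0=n\mu(y)/d$ satisfies (Loc), and its risks on the two instances differ by at least $1/(3c_0)$. On the other hand, $D_r(x^{s^+},x^{s^-})\le Cn^{-1/4}$ for all $r$. This completes the proof of Theorem 1. ∎

## A Technical lemmas

**Lemma A.1.** *Valuated delta-matroids are closed under adding affine functions, taking direct sums, fixing a coordinate, and gluing two coordinates, that is, passing to $h(z)=\max_{a\in\{0,1\}}g(z,a,a)$. In the last two cases, the result is assumed not to be identically $-\infty$.*

*Proof.* The case of affine functions is immediate. If a direct sum has exactly two maximizers, one summand has two and the other has one. Fixing a coordinate is simulated by giving it a large positive or negative coefficient.

For gluing, absorb the linear term into $g$. Suppose that $h$ has exactly two maximizers $z^0,z^1$, at Hamming distance at least three. By closure under fixing, they cannot both attain $\max h$ in the same slice $g(\cdot,a,a)$. So, after renaming, $z^a$ is the unique maximizer of $g(\cdot,a,a)$, and the two slices have the same maximum.

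If both off-diagonal slices were identically $-\infty$, then $g$ would have exactly two maximizers at distance at least five. So we may assume $g(\cdot,1,0)\not\equiv-\infty$. Add a small generic linear function of $z$. This slice then has a unique maximizer $z'$, while $z^0,z^1$ remain the unique maximizers of their slices.

Fix the last coordinate to zero, and choose a coefficient on the preceding one so that the slices $(0,0)$ and $(1,0)$ tie. The only maximizers are $(z^0,0)$ and $(z',1)$, so $\|z^0-z'\|_1\le1$. The same argument with the slices $(1,0)$ and $(1,1)$ gives $\|z'-z^1\|_1\le1$. This contradicts $\|z^0-z^1\|_1\ge3$. ∎

**Lemma A.2.** *In Section 3.2, $M$ can be chosen, depending only on $\Delta,b,\lambda$, so that $\mathbb Ee^\Xi\le C$.*

*Proof.* With $m=4\Delta^3$, choose $p\in(0,1)$ such that $2e^2\Delta\,p^{1/(2m)}\le1/2$. Choose $M>0$ such that $\Delta^2\,\mathbb P(b+\lambda Z_1>M)\le p$. A constraint with $|u|\ge3$ is then bad with probability at most $p$.

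Constraints at pairwise distance at least four have independent statuses. Any set of at least $s/2$ constraints contains at least $s/(2m)-1$ such constraints with $|u|\ge3$. So, in a given set of size $s$, at least half the elements are bad with probability at most $2^sp^{s/(2m)-1}$.

A graph of degree at most $\Delta$ has at most $(e\Delta)^s$ connected sets of size $s$ containing a given vertex. A set attaining $\Xi$ has size at least $\Xi$, and at least half its elements are bad. Therefore

$$\mathbb Ee^\Xi\le\sum_{s\ge1}e^s(e\Delta)^s2^sp^{s/(2m)-1}\le1/p.\qquad∎$$
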